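# Semi-private learning via spectral gaps: when public pre-training helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Privacy (DP) is expensive in high dimensions, and the usual remedy is to pre-train a representation on public unlabelled data. The sensitive class, however, may not occur in that data at all. We study what pre-training can achieve in this situation under a cluster assumption. The positive examples lie within distance $r$ of $K$ unknown centres in a known metric space, and the negative examples are farther than $R=cr$ from these centres. The public distribution only has to cover the negative class.

For general metrics, we show that expanders are the only obstruction. With a large enough margin, a number of private examples independent of $r$ suffices on every finite subset of the space if and only if the space contains no expanders. For the unit ball of *any* $d$-dimensional norm and $c\ge200$, we give a pure DP learner that uses $O(d\log(3/r))$ public and $d^{O(1/c)}$ private examples, other parameters being fixed. The private sample size is thus constant once $c\gtrsim\log d$. For $\epsilon=1$ and $\delta\le d^{-1/2}$, the operator norm requires $d^{\Omega(1/c)}/c^2$ private examples even when the public distribution is known exactly. Without public data, $\ell_\infty^d$ requires $\tilde\Omega(\sqrt d/c)$. The results concern sample complexity, and the learner is not computationally efficient.

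## 1 Introduction

Accurate private classifiers are commonly built in two stages. A feature extractor is trained on public data, and a small model is then fitted privately on top of it. Hu, Pinto, Sanyal and Yang [16] proposed an explanation based on the compatibility functions of Balcan and Blum [7]. In their account, public unlabelled data reveals a low dimensional structure, and privacy is paid for only inside that structure. They gave sample complexity bounds of this kind for disjunctions and large margin halfspaces.

Their theorems draw the public data from the marginal of the private distribution. Their experiments also rely on a second resource, a feature extractor pre-trained on a different dataset. They observe that its features keep a margin in low dimension, and their theory takes this property as an assumption. The distinction matters because sensitive classes are often the ones missing from public data [25]. We therefore ask:

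*When can public data that need not contain the sensitive class produce a low dimensional structure for it, and how small can that structure be?*

We answer this for disjunctions of balls with a margin, a class that combines the two examples of [16] and makes sense in any metric. Without privacy, its sample complexity does not depend on the ambient geometry. With privacy and pre-training, the relevant geometric question is whether a random walk that takes short steps can mix rapidly over a set that is spread out. If it cannot, unlabelled background data can be turned into a small hypothesis class that fits any cluster, including clusters never seen in public. If it can, even exact knowledge of the public distribution leaves private learning hard.

**Contributions**

- We bound the private sample complexity after pre-training, in every finite metric space, by a spectral parameter. The public sample size is logarithmic in the size of the space (Theorem 1).
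- We prove a converse for approximate DP and arbitrary classifiers. Together, the two results characterise the metrics in which pre-training gives a private sample size independent of the cluster radius (Theorem 2 and Corollary 1).
- We show that the worst case over $d$-dimensional norms is $d^{\Theta(1/c)}$ private examples, up to a factor $c^2$ (Theorems 3 and 4). This holds for $c\ge200$, one cluster, constant error and shift, $\epsilon=1$ and $\delta\le d^{-1/2}$.

## 2 Related work and Preliminaries

**Private learning with a margin** In Euclidean space, random projections give dimension independent private learners without public data [18]. Ashlagi et al. [6] study balls with a margin in general metrics, without privacy. Feldman et al. [14] show that identifying a cluster can force memorisation. Moran et al. [20] use cliques in random graphs to build a partial class that is online learnable but not privately learnable. These works do not treat pre-training.

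**Semi-Private Learning (SPL)** Alon et al. [1] and Hu et al. [16] use public data from the private marginal. Later work allows a small total variation shift [22] or a bounded density ratio [11], so the positive class still occurs in public. Bassily et al. [9] let privacy status depend on the label, which is close to our setting, and learn halfspaces with a sample size polynomial in $d$. Ganesh et al. [15] construct particular losses for which pre-training is necessary.

**Nonlinear spectral gaps** Naor [21] showed that a spectral gap limits how spread out a graph can be in a $d$-dimensional norm. Andoni et al. [5] turned such inequalities into data-dependent hashing with approximation $O(\log d)$. Bao et al. [8] gave distribution-dependent sketches for $\ell_p$ with a trade-off between size and approximation. These are the closest precursors of our upper bound, and the idea of extracting partitions from the absence of expanders is due to [5]. In these works the dataset or distribution is given in full. We must work from a sample and handle every norm at every large constant ratio $c$.

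### 2.1 Preliminaries

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one entry. Let $(M,\rho)$ be a known metric space with closed balls $B(a,r)$. For a distribution $D$ on $M\times\{\pm1\}$, write $\mathrm{err}_D(h)=\mathbb P_D[h(x)\ne y]$.

**Definition 1 (Compatible distributions).** *For $0<r\le R$, the family $\mathcal D_K(r,R)$ contains $D$ if there are $a_1,\dots,a_K\in M$ such that, almost surely, positive examples lie in $\bigcup_iB(a_i,r)$ and negative examples lie outside $\bigcup_iB(a_i,R)$.*

In the language of [7, 16], the hypotheses are disjunctions of $K$ balls of radius $r$, and the compatibility function is $\mathbb 1\{\min_i\rho(x,a_i)\notin(r,R]\}$.

**Definition 2 (Learning with pre-training).** *A distribution $\mu$ on $M$ covers $D$ at shift $\kappa\ge1$ if $D(A\times\{-1\})\le\kappa\mu(A)$ for all $A$. A learner receives $n_{\rm unl}$ public points from $\mu$ and $n_{\rm lab}\ge1$ private examples from $D$, all independent. It must be DP in the private examples for every public input, and it may output any classifier $h$. It has error $\alpha$ on a family at shift $\kappa$ if $\mathbb E\,\mathrm{err}_D(h)\le\alpha$ for every $D$ in the family and every $\mu$ that covers $D$ at shift $\kappa$. An* informed *learner is given $\mu$ itself.*

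The distribution $\mu$ may give no mass to the positive class. A lower bound for informed learners applies to every value of $n_{\rm unl}$.

**Definition 3 (Spectral parameter).** *An $(r,R)$-chain is a reversible Markov chain $T$ on a finite subset of $M$, with positive stationary distribution $\pi$, such that*

- *every step has length at most $r$, and*
- *$\pi(B(x,R))\le1/2$ for every state $x$.*

*Let $\lambda(T)$ be the norm of $T$ on the mean zero functions in $L_2(\pi)$. Let $\lambda_M(r,R)$ be the infimum of $\lambda(T)$ over all $(r,R)$-chains, or $1$ if there are none. The space $M$* contains expanders *if there is $r>0$ such that $\lambda_M(r,R)<1/2$ for every $R$.*

Taking powers of $T$ shows that the threshold $1/2$ for $\lambda_M$ could be any constant in $(0,1)$.

## 3 Theoretical Results

We treat general metric spaces first and then obtain explicit rates for norms. Constants hidden by $O$ and $\Omega$ are universal, and numerical constants are not optimised.

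### 3.1 Metric spaces

**Theorem 1.** *Let $M$ be finite, $R\ge6r$ and $\lambda=\lambda_M(2r,R/4)>0$. For $K,\kappa\ge1$, $\alpha\in(0,1/2)$ and $\epsilon\in(0,1]$, there is an $(\epsilon,0)$-DP learner with error $\alpha$ on $\mathcal D_K(r,R)$ at shift $\kappa$, with*
$$n_{\rm unl}=O\Big(\frac{K\kappa}{\alpha}\log\frac{|M|K\kappa}{\alpha}\Big),\qquad n_{\rm lab}=O\Big(\frac{K}{\lambda^2\alpha\epsilon}\log^2\frac{K\kappa}{\alpha}\Big).$$

The shift enters the private sample size only through a logarithm. The full proof is in Appendix B.1.

**Proof sketch** Consider a contrastive game. An adversary chooses a distribution of nearby pairs, and we choose binary features that correlate more on those pairs than against a random background point. If all features do badly, Grothendieck's theorem lets us extract a rapidly mixing chain, which Definition 3 forbids. By duality, one distribution of features works for all nearby pairs. A linear test on a few such features keeps the cluster and removes part of the background, and we repeat on what remains. Finally, a centre has at most $\log|M|$ nats of entropy. After few public samples it is therefore nearly independent of the next one, which lets a sample replace $\mu$.

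**Theorem 2.** *For every $n\ge1$ there is an integer $N$ with the following property. If $\lambda_M(r/N,R+r)<1/2$, then no $(1,\frac1{1000n})$-DP informed learner with $n_{\rm lab}=n$ has error $1/100$ on $\mathcal D_1(r,R)$ at shift $1$. The failure already occurs on a finite subset of $M$.*

**Proof sketch** The positive class is a trajectory of the chain. By a Ramsey argument, a private learner behaves almost identically on suitable early and late parts of the trajectory. These parts are independent given the step between them. The output is then stable along the edges of an expander, so it hardly depends on the cluster. See Appendix B.2.

Substituting Definition 3 into the two theorems gives the characterisation.

**Corollary 1.** *Let $M$ be any metric space.*

1. *If $M$ contains no expanders, then for every $r$ there is $R$ such that, on every finite $F\subseteq M$, the conclusion of Theorem 1 holds with $|F|$ in place of $|M|$ and with $\lambda=1/2$.*
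2. *Otherwise, for every $n$ there is $r$ such that the conclusion of Theorem 2 holds for every $R\ge r$.*

### 3.2 Normed spaces

From now on $M$ is the unit ball of a norm on $\mathbb R^d$, and $R=cr$.

**Theorem 3.** *Fix any norm, $r\in(0,1]$ and $c\ge200$, and let $K,\kappa,\alpha,\epsilon$ be as in Theorem 1. There is an $(\epsilon,0)$-DP learner with error $\alpha$ on $\mathcal D_K(r,cr)$ at shift $\kappa$, with*
$$n_{\rm unl}=O\Big(\frac{K\kappa}{\alpha}\Big(d\log\frac3r+\log\frac{K\kappa}\alpha\Big)\Big),\qquad n_{\rm lab}=O\Big(\frac{K\,(4d)^{400/c}}{\alpha\epsilon}\log^2\frac{K\kappa}{\alpha}\Big).$$

The following baseline, proved by a standard tracing argument, shows that the gain comes from the public data.

**Proposition 1.** *For $\ell_\infty^d$ with $d\ge2$, and every $c\ge1$, there is $r=\Omega(1/(cd))$ such that any $(1,d^{-1/2})$-DP learner with $n_{\rm unl}=0$ and error $1/100$ on $\mathcal D_1(r,cr)$ needs $n_{\rm lab}=\Omega\big(\sqrt{d/\log d}\,/c\big)$.*

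Thus, at $c=\log d$ and for large $d$, pre-training on $\tilde O(d)$ background points lowers the private sample size from $\tilde\Omega(\sqrt d)$ to $O(1)$. Our last theorem shows that no pre-training method improves the order of the exponent in Theorem 3.

**Theorem 4.** *Consider $m\times m$ real matrices with the operator norm, so that $d=m^2$. For every $c\ge1$ there is $r=\Theta(1/c)$ such that any $(1,d^{-1/2})$-DP informed learner with error $1/100$ on $\mathcal D_1(r,cr)$ at shift $1$ needs*
$$n_{\rm lab}=\Omega\big(d^{1/(7000c)}/c^2\big).$$

**Proof sketch** The centre is a random matrix with about $c$ levels of eigenvalues, whose multiplicities decay geometrically. An example is obtained by re-splitting each level at random. This moves the matrix by $O(1)$, while an independent example is at distance $\Omega(c)$. Rotation invariance and hypercontractivity show that a fixed classifier is accurate only for an exponentially small fraction of centres. Gaussian isoperimetry shows that a private learner cannot hit such a small set. See Appendix C.3.

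Padding with unused coordinates extends Theorem 4 to dimensions that are not squares.

The threshold $\log d$ for a constant private sample size is also of the right order. A constant degree expander on $d$ vertices embeds isometrically in $\ell_\infty^d$, and its balls of radius $c_0\log d$ have mass at most $1/2$ for a constant $c_0>0$. After rescaling, Theorem 2 shows that learning from $n$ examples, with the parameters stated there, requires $c+1>c_0\log d/N$.

### 3.3 Comparison with existing works

**Comparison with generic algorithms [1, 19]** The exponential mechanism on a net uses $O(Kd\log(3/r)/(\alpha\epsilon))$ private examples. Covers built from public data, as in [1], need that data to represent both classes. In that case balls around public points solve our problem in any metric. Theorems 2 and 4 show that losing the positive class has a real cost, and Theorems 1 and 3 bound this cost.

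**Comparison with other dimension reduction techniques [16, 18]** Random projections are Euclidean tools, and applying them to a general norm through John's ellipsoid loses a factor $\sqrt d$ in the margin. Other oblivious sketches also face geometric barriers [4]. Public PCA [16, 22] helps when the separator lies near the leading principal components. Theorem 3 needs no assumption on the covariance or on linear separability.

**Comparison with non-private learning** For $R\ge3r$, balls of radius $2r$ around the observed positive examples give error $\alpha$ from $O(K/\alpha)$ examples in every metric. The dependence on the geometry in our results is therefore caused by privacy.

## 4 Future work and Conclusion

Our pre-training procedure comes from minimax arguments, and we give no efficient implementation or experiments. Its output is a union of cascades of linear tests, and we do not know whether a single linear probe attains the same bounds. The constant in the exponent of $d^{\Theta(1/c)}$ remains open, as does the least public sample size. The integer $N$ in Theorem 2 is a Ramsey number, so that theorem is only qualitative in $n$.

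Under the cluster assumption, public background data can produce a low dimensional structure for a class that it never contained. At large enough margins, expanders are the only obstruction to doing so with a bounded private sample.

## References

[1] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.

[2] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[3] A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.

[4] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

[5] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.

[6] Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

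[7] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. *J. ACM*, 2010.

[8] Y. Bao, A. Baweja, N. Menand, E. Waingarten, N. White, T. Zhang. Average-distortion sketching. arXiv preprint, 2024.

[9] R. Bassily, S. Moran, A. Nandi. Learning from mixtures of private and public populations. *NeurIPS*, 2020.

[10] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. *ITCS*, 2013.

[11] A. Block, M. Bun, R. Desai, A. Shetty, Z. S. Wu. Oracle-efficient differentially private learning with public data. *NeurIPS*, 2024.

[12] V. Bogachev. *Gaussian Measures*. AMS, 1998.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[14] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.

[15] A. Ganesh et al. Why is public pretraining necessary for private model training? *ICML*, 2023.

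[16] Y. Hu, F. Pinto, A. Sanyal, F. Yang. Semi-private learning via low dimensional structures. Preprint.

[17] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[18] H. Lê Nguyên, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. *ALT*, 2020.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[20] S. Moran, A. Shlimovich, C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

[21] A. Naor. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.

[22] F. Pinto, Y. Hu, F. Yang, A. Sanyal. PILLAR: How to make semi-private learning more effective. arXiv:2306.03962, 2023.

[23] G. Pisier. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.

[24] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

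[25] F. Tramèr, G. Kamath, N. Carlini. Position: Considerations for differentially private learning with large-scale public pretraining. *ICML*, 2024.

[26] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

## A Notations

Logarithms are natural, $\mathrm{TV}$ is total variation distance, and $|\cdot|$ applied to a vector is its Euclidean norm. We identify a classifier with the set that it labels positive. Besides the minimax, Ramsey and John theorems, we use the following facts.

**(F1) Grothendieck's theorem [23].** Let $\Phi$ be a real bilinear form on functions on two finite sets, with $|\Phi(f,g)|\le b$ for all $\pm1$-valued $f,g$. Then there are probability measures $\nu_1,\nu_2$ such that $|\Phi(f,g)|\le2b\|f\|_{L_2(\nu_1)}\|g\|_{L_2(\nu_2)}$ for all real $f,g$.

**(F2) Gaussian inequalities [12].** Let $\Gamma$ be the standard Gaussian measure and $U_\omega f(x)=\mathbb Ef(\omega x+\sqrt{1-\omega^2}Z)$ with $Z\sim\Gamma$. The operator $U_\omega$ multiplies the Hermite component $f_t$ of degree $t$ by $\omega^t$, and $\|U_\omega f\|_2\le\|f\|_{1+\omega^2}$. A set of measure $u\le1/2$ has Gaussian perimeter $\Omega(u\sqrt{\log(1/u)})$.

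**(F3) Orthogonal invariants [26].** There are no nonzero $O(q)$-invariant tensors in $(\mathbb R^q)^{\otimes t}$ for odd $t$. For $t=2p$, they are spanned by the tensors $e_P$, where $P$ is a pairing of the $t$ positions and $e_P$ is the indicator that paired indices agree. If $\ell(P,P')$ counts the cycles of $P\cup P'$, then induction on $p$ gives $\sum_{P'}z^{\ell(P,P')}=\prod_{i=0}^{p-1}(z+2i)$.

## B Proofs for metric spaces

### B.1 Proof of Theorem 1

Put $R'=R/4+r$ and $\gamma=10^{-5}\sqrt\lambda$.

**Lemma 1 (Contrastive features).** *For every distribution $\nu$ on $M$ there is a random pair of functions $f,g:M\to\{\pm1\}$ such that*
$$\mathbb E\big[f(a)\,(g(x)-\mathbb E_\nu g)\big]\ge\gamma$$
*whenever $\rho(a,x)\le r$ and $\nu(B(a,R'))\le1/5$.*

*Proof.* By the minimax theorem, it suffices to find, for each distribution $W$ on such pairs $(a,x)$, one pair $f,g$ with $\mathbb E_W[f(a)(g(x)-\mathbb E_\nu g)]\ge\gamma$. Suppose that some $W$ admits none, and let $\pi_1,\pi_2$ be its marginals. Taking $f\equiv1$ gives $\|\pi_2-\nu\|_1<\gamma$. Hence the form
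$$\Phi(f,g)=\mathbb E_W[f(a)g(x)]-\mathbb E_{\pi_1}f\;\mathbb E_{\pi_2}g$$
is bounded by $2\gamma$ on sign functions.

Take $\nu_1,\nu_2$ from (F1), and let $A_i$ be the set of points in the support of $\pi_i$ where $\nu_i\le100\pi_i$. Then $\pi_i(A_i)\ge0.99$. Define $S:L_2(A_2,\pi_2)\to L_2(A_1,\pi_1)$ by $\langle f,Sg\rangle=\mathbb E_W[f(a)g(x)]$, with functions extended by zero. By (F1), $S$ differs from the rank one operator $1_{A_1}\otimes1_{A_2}$ by at most $\tau=400\gamma\le0.004$ in operator norm. Its singular values therefore satisfy $s_1\ge0.99-\tau$ and $s_2\le\tau$.

The kernel of $S^*S$ is nonnegative, so $S^*S$ has a unit top eigenvector $\phi\ge0$. From $s_1=\|S\phi\|\le\mathbb E_{\pi_2}\phi+\tau$ we get $\mathbb E_{\pi_2}\phi\ge0.98$, and so $\|\phi-1\|_{L_2(\pi_2)}\le0.2$. On $\{\phi>0\}$, define
$$Tg=\frac{S^*S(\phi g)}{s_1^2\,\phi},\qquad\pi=\phi^2\pi_2 .$$
This is a Markov chain, reversible with respect to $\pi$, whose steps have length at most $2r$. The isometry $g\mapsto\phi g$ sends mean zero functions into $\phi^\perp$. Thus $\lambda(T)\le s_2^2/s_1^2\le2\tau^2<\lambda$.

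Let $x$ be a state and $V=B(x,R/4)$. Some pair $(a,x)$ lies in the support of $W$, and $V\subseteq B(a,R')$. Therefore $\pi_2(V)\le1/5+\gamma\le0.21$, and
$$\pi(V)=\|\phi1_V\|^2\le(\sqrt{0.21}+0.2)^2<1/2.$$
So $T$ is a $(2r,R/4)$-chain with $\lambda(T)<\lambda$, a contradiction. □

**Lemma 2 (A small class for a known background).** *For $\beta\in(0,1/2)$ there is $s=O(\lambda^{-2}\log^2(1/\beta))$ with the following property. For every distribution $\nu$ there is a random family $(V_a)_{a\in M}$, containing at most $2^s$ distinct sets, such that for all $a$:*

- *$\mathbb P[x\notin V_a]\le\beta$ for every $x\in B(a,r)$, and*
- *$\nu(V_a)\le\beta+5\nu(B(a,R'))$ always.*

*Proof.* Let $J=\lceil5\gamma^{-1}\log(1/\beta)\rceil$ and $t=\lceil32\gamma^{-2}\log(J/\beta)\rceil$. For each round $j\le J$ and each set $V$ with $\nu(V)>0$, draw $t$ pairs $(f_i,g_i)$ from Lemma 1 applied to $\nu(\cdot\mid V)$. All draws are independent, and they are shared by all centres.

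Given $a$, start with $V=M$ and run at most $J$ rounds. Stop if $\nu(V)\le5\nu(B(a,R'))$. Otherwise $\nu'=\nu(\cdot\mid V)$ satisfies $\nu'(B(a,R'))\le1/5$. Using the pairs drawn for this round and this set, put
$$\psi(x)=\frac1t\sum_{i=1}^tf_i(a)\big(g_i(x)-\mathbb E_{\nu'}g_i\big),$$
and replace $V$ by $V\cap\{\psi\ge\gamma/2\}$. Let $V_a$ be the final set.

We have $\psi\ge-2$ and $\mathbb E_{\nu'}\psi=0$. By Markov's inequality, each round multiplies $\nu(V)$ by at most $2/(2+\gamma/2)\le1-\gamma/5$. This proves the second claim.

For $x\in B(a,r)$, each summand of $\psi(x)$ lies in $[-2,2]$ and has mean at least $\gamma$, given the earlier rounds. By Hoeffding's inequality, a round removes $x$ with probability at most $e^{-t\gamma^2/32}\le\beta/J$. This proves the first claim.

A round depends on $a$ only through the decision to stop and $t$ signs. We may thus take $s=J(t+1)=O(\gamma^{-3}\log(1/\gamma)\log^2(1/\beta))$, which is within the stated bound. □

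The next lemma builds a probabilistic representation in the sense of [10] from samples. It uses conditioning to reduce correlation, as in [24].

**Lemma 3 (A sample suffices).** *Let $u=1+\lceil\log|M|/\beta\rceil$. There is a randomised map from $u$ points to a class $\mathcal G$ of at most $2^s$ sets with the following property. Suppose that $Q$ is a distribution on $B(a,r)$, that $\mu(B(a,R'))\le\beta$, and that the points are drawn independently from $\mu$. Then*
$$\mathbb E\min_{V\in\mathcal G}\big[Q(M\setminus V)+\mu(V)\big]\le45\beta.$$

*Proof.* There are finitely many deterministic maps. By the minimax theorem, it suffices to achieve the bound on average under each finitely supported prior on the admissible triples $(a,Q,\mu)$.

Draw a triple from the prior, and then draw $Y_1,\dots,Y_u$ from $\mu$. The chain rule gives
$$\sum_{j=0}^{u-1}I(a;Y_{j+1}\mid Y_{\le j})\le\log|M|.$$
Fix $j$ whose term is at most $\beta$. Let $\nu$ be the conditional law of $Y=Y_{j+1}$ given $Y_{\le j}$, which is determined by the prior and the observed points. Output the sets of Lemma 2 for $\nu$.

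Let $P$ be the joint law of $Y_{\le j}$, $a$, the family of sets, and $Y$. Let $P'$ be the same law with $Y$ redrawn independently from $\nu$. Then $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')\le\beta$. Hence every event $E$ satisfies $P(E)\le2P'(E)+2\beta$, and likewise with $P$ and $P'$ exchanged.

Since $P[\rho(a,Y)\le R']\le\beta$, we obtain $P'[\rho(a,Y)\le R']\le4\beta$. Lemma 2 gives $P'[Y\in V_a]\le21\beta$, and thus
$$\mathbb E\,\mu(V_a)=P[Y\in V_a]\le44\beta.$$
Lemma 2 also gives $\mathbb E\,Q(M\setminus V_a)\le\beta$. □

*Proof of Theorem 1.* Put $\beta=\alpha/(100K\kappa)$ and $u'=\lceil\log(1/\beta)/\beta\rceil$.

**Step 1** Form $\mathcal G$ from $u$ public points using Lemma 3. Add the empty set and the balls of radius $R'+r$ around $u'$ further public points. Let $\mathcal H$ consist of all unions of $K$ of these sets.

**Step 2** With $n=n_{\rm lab}$, output $h\in\mathcal H$ with probability proportional to $\exp(-\epsilon n\,\widehat{\mathrm{err}}(h)/2)$, where $\widehat{\mathrm{err}}$ is the error on the private sample.

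Step 2 is the exponential mechanism [19], so the learner is $(\epsilon,0)$-DP.

For accuracy, assign each positive point to a centre within distance $r$. Let $Q_i$ be the conditional law of the positive points assigned to $a_i$, ignoring centres of mass zero. There are two cases.

- Suppose $\mu(B(a_i,R'))\le\beta$. Lemma 3 provides a set whose missed $Q_i$-mass and accepted negative $D$-mass total at most $45\kappa\beta$ in expectation.
- Otherwise, with probability at least $1-\beta$, one of the $u'$ points lies in $B(a_i,R')$. Its ball contains $B(a_i,r)$. It also lies inside $B(a_i,R)$, because $2R'+r\le R$. If there is no such point, use the empty set.

Taking the union gives $\mathbb E\min_{h\in\mathcal H}\mathrm{err}_D(h)\le45K\kappa\beta=0.45\alpha$.

Now fix $\mathcal H$. The expected empirical error of the output exceeds the minimum by at most $2\log|\mathcal H|/(\epsilon n)$. Each fixed $h$ satisfies $\mathbb E\exp\big(n(\mathrm{err}_D(h)/2-\widehat{\mathrm{err}}(h))\big)\le1$, since $1-e^{-1}\ge1/2$. Hence
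$$\mathbb E\max_{h\in\mathcal H}\big(\mathrm{err}_D(h)/2-\widehat{\mathrm{err}}(h)\big)\le\log|\mathcal H|/n.$$
The expected error of the output is therefore at most $2\min_{\mathcal H}\mathrm{err}_D+6\log|\mathcal H|/(\epsilon n)$. Since $\log|\mathcal H|\le K\log(2^s+u'+1)$, the stated $n_{\rm lab}$ makes the last term at most $\alpha/10$. □

### B.2 Proof of Theorem 2

The use of Ramsey's theorem against private learners originates in [2]. Put $\delta=1/(1000n)$, $w=(3000n)^2$ and $L=1000n^2$.

**Lemma 4.** *There is $N=N(n)\ge Lw$ with the following property. Let $P_I$ be distributions on a finite set, indexed by increasing $n$-tuples $I$ in $[N]$. Suppose that $P_I(E)\le eP_{I'}(E)+\delta$ for all $E$ whenever $I,I'$ differ in one position.*

*Then there are blocks $B_1<\dots<B_L$ in $[N]$, each of size $w$, such that the following holds. For an increasing $n$-tuple $b$ in $[L]$, let $\bar P_b$ be the average of $P_I$ over $B_{b_1}\times\dots\times B_{b_n}$. Then $\mathrm{TV}(\bar P_b,\bar P_{(1,\dots,n)})\le0.002$.*

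*Proof.* Consider an $(n+2)$-subset of $[N]$ and a position $k\le n$. Let $i_0<i<j$ be its elements of ranks $k,k+1,k+2$. The other elements fill the other $n-1$ positions. Let $P_0,P_i,P_j$ be the distributions with $i_0,i,j$ in position $k$. Put $f_i=\min(P_i/P_0,e)$ on the support of $P_0$, and define $f_j$ likewise. Colour the subset by the $n$ integers $\lfloor w\langle f_i,f_j\rangle_{L_2(P_0)}\rfloor$, one for each $k$.

There are at most $(8w)^n$ colours. For large $N$, Ramsey's theorem gives a homogeneous set of size $L(w+1)$. Split it into $L$ consecutive blocks of size $w$, each preceded by one spare element.

Suppose that $b,b'$ differ only in position $k$, with $b_k<b'_k$. Fix the indices in the other positions, and let $i_0$ be the spare element before $B_{b_k}$. For distinct $i,j\in B_{b_k}\cup B_{b'_k}$, all inner products $\langle f_i,f_j\rangle$ lie in one interval $[v,v+1/w)$ with $v\ge0$. Therefore
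$$\Big\|\frac1w\sum_{i\in B_{b_k}}f_i-\frac1w\sum_{i\in B_{b'_k}}f_i\Big\|_{L_2(P_0)}^2\le\frac{2we^2+2w(w-1)(v+1/w)-2w^2v}{w^2}\le\frac{17}w .$$
The measure $P_i-f_iP_0=(P_i-eP_0)_+$ has mass at most $\delta$. Averaging over the fixed indices gives
$$\mathrm{TV}(\bar P_b,\bar P_{b'})\le\delta+3/\sqrt w=0.002/n.$$
Any $b$ reaches $(1,\dots,n)$ in at most $n$ such moves, made from the first position to the last. □

*Proof of Theorem 2.* Take an $(r/N,R+r)$-chain $T$ with $\lambda(T)<1/2$, and let $\mu=\pi$. In $N$ steps the chain cannot move from $V=B(x,R)$ to $V'=M\setminus B(x,R+r)$. Hence $\pi(V)\pi(V')\le2^{-N}\sqrt{\pi(V)\pi(V')}$. This gives $\pi(B(x,R))\le2\cdot4^{-N}$ for every state $x$.

Suppose that the learner exists. By permuting its input at random, we may assume that it ignores the order of the examples. We restrict its output $h$ to the states of the chain.

Let $Z_1,\dots,Z_N$ be a stationary trajectory. Let $D_z$ output $(z,+1)$ with probability $1/2$, and otherwise $(y,-1)$ with $y\sim\pi$. Let $P_I$ be the joint law of the trajectory and $h$ when, given the trajectory, the examples are drawn independently from $D_{Z_i}$ for $i\in I$. Privacy implies the hypothesis of Lemma 4. Take the resulting blocks, and write $P^-=\bar P_{(1,\dots,n)}$ and $P^+=\bar P_{(L-n+1,\dots,L)}$.

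*Accuracy.* Let $\bar D$ be the average of $D_{Z_i}$ over all indices $i$ in the blocks. Its positive points lie in $B(Z_1,r)$. Conditioning its negative points to lie outside $B(Z_1,R)$ gives a member of $\mathcal D_1(r,R)$ that $\pi$ covers at shift $1$. This change affects $n$ training examples and one test example with probability at most $2(n+1)4^{-N}\le0.001$. So the expected error on $\bar D$ is at most $0.011$.

The $n$ sampled indices lie in distinct blocks except with probability $n^2/(2L)=0.0005$. By Lemma 4, the expectation of $\mathrm{err}_{\bar D}(h)$ under $P^-$ is then at most $0.0135$. The blocks $B_{n+1},\dots,B_{L-n}$ hold at least a $0.998$ fraction of the indices. Hence some index $s$ in these blocks satisfies $\mathbb E_{P^-}\,\mathrm{err}_{D_{Z_s}}(h)\le0.014$.

Let $p_z$ be the law of $h$ under $P^-$ given $Z_s=z$. For independent $y,z\sim\pi$,
$$\mathbb E\,\mathrm{TV}(p_y,p_z)\ge\mathbb E\,p_y[h(y)=1]-\mathbb E\,p_z[h(y)=1]\ge0.972.\tag{1}$$

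*Stability.* Let $p'_z$ be the law of $h$ under $P^+$ given $Z_{s+1}=z$. The indices used by $P^-$ are below $s$, and those used by $P^+$ are at least $s+1$. By the Markov property, the law of $h$ given $(Z_s,Z_{s+1})$ is $p_{Z_s}$ under $P^-$ and $p'_{Z_{s+1}}$ under $P^+$. Lemma 4 gives $\mathbb E\,\mathrm{TV}(p_{Z_s},p'_{Z_{s+1}})\le0.002$.

Map a distribution $p$ to the function $(h,t)\mapsto\mathbb 1\{0\le t\le p(h)\}/\sqrt2$. This turns total variation into squared Hilbert distance. Let $F(z)$ and $F'(z)$ be the images of $p_z$ and $p'_z$. Since $\lambda(T)\le1/2$,
$$0.002\ge\mathbb E\|F(Z_s)-F'(Z_{s+1})\|^2\ge\operatorname{Var}F+\operatorname{Var}F'-\sqrt{\operatorname{Var}F\operatorname{Var}F'}\ge\tfrac12\operatorname{Var}F .$$
The left side of (1) equals $2\operatorname{Var}F\le0.008$, a contradiction. □

## C Proofs for normed spaces

### C.1 Proof of Theorem 3

The following is an elementary form of the phenomenon established in [21].

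**Lemma 5.** *If $M$ is a subset of a $d$-dimensional normed space and $k=\lfloor R/(8r)\rfloor\ge1$, then $\lambda_M(r,R)\ge(2\sqrt d)^{-1/k}$.*

*Proof.* Suppose that an $(r,R)$-chain has $\sqrt d\,\lambda(T)^k\le1/2$. Let $\bar x$ be the mean of $\pi$ and $f(x)=x-\bar x$. Write $\|f\|_2^2=\mathbb E_\pi\|f(x)\|^2$.

We have $\|f(x)-T^kf(x)\|\le kr$ at every state. By John's theorem the norm is within a factor $\sqrt d$ of a Euclidean norm, so $\|T^kf\|_2\le\sqrt d\,\lambda(T)^k\|f\|_2\le\|f\|_2/2$. Hence $\|f\|_2\le2kr$, and $B(\bar x,4kr)$ has mass at least $3/4$. This ball lies inside the ball of radius $8kr\le R$ around any of its states, which contradicts Definition 3. □

*Proof of Theorem 3.* Round all points to an $r$-net $F$ of the unit ball with $|F|\le(3/r)^d$. The rounded distribution lies in $\mathcal D_K(3r,(c-2)r)$ over $F$, and the shift does not increase. Lemma 5 bounds $\lambda=\lambda_F(6r,(c-2)r/4)$ with $k=\lfloor(c-2)/192\rfloor\ge c/400$. This gives $\lambda^{-2}\le(4d)^{400/c}$. Apply Theorem 1, and round test points in the same way. □

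### C.2 Proof of Proposition 1

We use a differential form of the tracing argument of [13].

**Lemma 6.** *Let $X_i=\omega\theta+\sigma Z_i$ for $i\le n$, where $0<\omega\le1$ and the $Z_i$ are independent standard Gaussian vectors of dimension at most $d$. Let $H$ be a finitely valued output that is $(1,d^{-1/2})$-DP in $X_1,\dots,X_n$. Then $p_h(\theta)=\mathbb P_\theta[H=h]$ satisfies $\sum_h|\nabla p_h(\theta)|\le4n/\sigma$ for every $\theta$.*

*Proof.* Fix $\theta$, and let $v_h$ be a unit vector along $\nabla p_h(\theta)$. Differentiating the Gaussian density gives
$$\sum_h|\nabla p_h(\theta)|=\frac\omega\sigma\sum_i\mathbb E\langle v_H,Z_i\rangle.$$
Let $H'$ be the output after $X_i$ is replaced by an independent copy. Condition on both datasets, and apply privacy to the positive and negative parts of $h\mapsto\langle v_h,Z_i\rangle$. This yields
$$\mathbb E\langle v_H,Z_i\rangle\le\mathbb E\langle v_{H'},Z_i\rangle+(e-1)\,\mathbb E|\langle v_{H'},Z_i\rangle|+2d^{-1/2}\,\mathbb E|Z_i|\le4,$$
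because $H'$ is independent of $Z_i$. □

*Proof of Proposition 1.* We may assume that $d$ is large and $n=n_{\rm lab}\le d$. We work before rescaling, with $r=4\sqrt{\log d}+1$, $\Delta=(c+2)r$ and $A=2d\Delta$. Let $[x]$ be a nearest integer point to $x$ in $[-3A,3A]^d$.

For $\theta\in[0,A+\Delta]^d$, draw a fair label and $X=\theta+Z$ with $Z$ standard Gaussian. A positive example is $[X]$. A negative example is $[X+\Delta e_J]$, with $J$ uniform in $[d]$. Conditioning on $\|Z\|_\infty\le r-1$, an event of probability at least $1-2d^{-7}$, gives a member of $\mathcal D_1(r,cr)$. So the learner has expected error at most $0.02$ without conditioning.

Let $p(\theta)$ be the law of its output on the integer points of the box. A negative example for $\theta$ with $J=j$ has the law of a positive example for $\theta+\Delta e_j$. Testing the output on such a point shows that, for $\theta\in[0,A]^d$,
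$$\sum_j\mathrm{TV}\big(p(\theta),p(\theta+\Delta e_j)\big)\ge0.92\,d.$$

By Lemma 6 and Cauchy–Schwarz, $\sum_j\sum_h|\partial_jp_h|\le4n\sqrt d$ everywhere. Integrate along the segments and average over $\theta\in[0,A]^d$. The average of the left side above is then at most
$$\tfrac12\Delta\,(1+\Delta/A)^d\cdot4n\sqrt d\le4\Delta n\sqrt d.$$
Thus $n\ge0.23\sqrt d/\Delta$. Dividing all lengths by $3A$ places the construction in the unit ball. □

### C.3 Proof of Theorem 4

The construction is a matrix analogue of the layered distributions used for $\ell_\infty$ in [3]. Combining hypercontractivity with decay across degrees follows the approach of [17].

**Parameters.** Put
$$k=\lceil204c\rceil,\quad L=\lfloor m^{1/(2k)}\rfloor,\quad\sigma=1/k,\quad\omega=\sqrt{1-\sigma^2},\quad b=10^{-5}L^{1/4}/k^2 .$$
We prove $n=\Omega(L^{1/8}/k^2)$ for $n=n_{\rm lab}$. This implies the theorem, since $L\ge d^{1/(4k)}/2$ and $k\le205c$. The claim is trivial if $b<2$ or $n>m$, so assume $b\ge2$ and $n\le m$. In particular, $L$ and $m$ are large.

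**Construction.** Split $N$ column indices into blocks $1,\dots,2k$, where block $j$ has size $L^{2k-j}$. Then $N\le2m/L$. Let $\Lambda_+$ and $\Lambda_-$ be diagonal, with entries $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$ on block $j$. For $G\in\mathbb R^{m\times N}$, set
$$a(G)=G\Lambda_+G^\top/m,\qquad\xi(G)=G\Lambda_-G^\top/m .$$

Let $\mathcal O_+$ be the product of the orthogonal groups acting on the pairs of blocks $(1,2),(3,4),\dots,(2k-1,2k)$. Let $\mathcal O_-$ be the product for the pairs $(2,3),\dots,(2k-2,2k-1)$. The map $a$ is invariant under right multiplication by $\mathcal O_+$. The map $\xi$ is invariant under $\mathcal O_-$ and does not depend on block $1$.

Let $[x]$ round $x$ to a fixed finite $1$-net of the ball of radius $9k$, with $[x]=0$ outside that ball. The hidden parameter is a standard Gaussian matrix $G$, and labels are fair. A positive example is
$$x=[\xi(G'O)],\qquad G'=\omega G+\sigma Z,$$
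with a fresh standard Gaussian $Z$ and a fresh Haar distributed $O\in\mathcal O_+$. Let $\mu$ be the law of $x$ averaged over $G$. Negative examples are drawn from $\mu$. Dividing all lengths by $9k$ places the construction in the unit ball.

**Lemma 7.** *An informed learner with error $1/100$ on $\mathcal D_1(50,50c)$ at shift $1$ has expected error at most $0.02$ in this experiment.*

*Proof.* Each of $\|G\|,\|Z\|,\|G'\|$ exceeds $3\sqrt m$ with probability at most $e^{-m/2}$. Suppose that none does. Since $a(G'O)=a(G')$ and $0\preceq\Lambda_+-\Lambda_-\preceq I$, we have $\|\xi(G'O)-a(G')\|\le9$. Also $\|G'-G\|\le6\sigma\sqrt m$, so $\|a(G')-a(G)\|\le36k\sigma=36$. Thus $\|x-a(G)\|\le50$.

Let $v$ be the unit vector along the last column of $G$. Except with probability $e^{-m/16}$, this column has squared length at least $m/2$, and then $v^\top a(G)v\ge k/2$. For an independent $y\sim\mu$, the value $v^\top yv$ is stochastically dominated by $1+k\chi_N^2/m$. Moreover,
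$$\mathbb P[\chi^2_N\ge m/4]\le2^{N/2}e^{-m/16}\le e^{-m/32}.$$
Outside this event, $\|y-a(G)\|>k/4-1\ge50c$.

For each $G$ that meets the two conditions on $G$ above, modify the distribution as follows. Replace positive examples outside $B(a(G),50)$ by $a(G)$, and condition negative examples to lie outside $B(a(G),50c)$. The result lies in $\mathcal D_1(50,50c)$, and $\mu$ covers it at shift $1$. The probability that $G$ fails a condition, or that a training or test example changes, is $O(ne^{-m/32})\le0.01$. □

For a classifier $h$, let $F_h(G)$ be the probability that $h$ accepts a positive example given $G$. Then $\mathbb EF_h=\mu(h=1)$.

**Lemma 8.** *For every $h$, the set $S_h=\{G:F_h(G)-\mathbb EF_h>0.1\}$ has Gaussian measure less than $e^{-b}$.*

*Proof.* Put $w=L^{1/4}$.

*One pair of blocks.* Consider two consecutive blocks of total size $q\ge L$. Let $E$ be diagonal, equal to $1$ on the larger block and $w$ on the smaller. We claim that every $O(q)$-invariant tensor $Y$ of order $t\le\sqrt L$ satisfies
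$$\langle Y,E^{\otimes t}Y\rangle\le3^t\|Y\|^2.\tag{2}$$

By (F3), we may take $t=2p\ge2$. The Gram matrix of the $e_P$ has entries $q^{\ell(P,P')}$. Its diagonal entries are $q^p$, and its row sums are $\prod_{i<p}(q+2i)\le e^{1/4}q^p$. Its least eigenvalue is therefore at least $q^p/2$.

In $\langle e_P,E^{\otimes t}e_{P'}\rangle$, a cycle through $2l$ positions contributes the factor
$$\operatorname{tr}E^{2l}\le q+w^{2l}q/L\le2q\,w^{2l-2}.$$
So this entry lies between $0$ and $w^{2p}(2q/w^2)^{\ell(P,P')}$. By (F3), the row sums of this second matrix are at most $\prod_{i<p}(2q+2iw^2)\le(3q)^p$. The ratio of the two quadratic forms is at most $2\cdot3^p\le3^t$, which proves (2).

*Decay across degrees.* Let $g(G)=\mathbb 1\{h([\xi(G)])=1\}$, and let $\mathcal P$ average a function over right multiplication by $\mathcal O_+$. Then $\mathcal P$ is an orthogonal projection that preserves Hermite degree, and $F_h=U_\omega\mathcal Pg$.

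Identify the Hermite components of degree $t$ isometrically with symmetric tensors in $(\mathbb R^m\otimes\mathbb R^N)^{\otimes t}$. Right multiplication acts on the $t$ column indices. Let $E_+$ be diagonal, equal to $w$ on even blocks and $1$ on odd blocks, and let $E_-=wE_+^{-1}$. For $t\le\sqrt L$ and $f=\mathcal Pg_t$, we have
$$\langle f,E_+^{\otimes t}f\rangle\le3^t\|f\|^2,\qquad\langle g_t,E_-^{\otimes t}g_t\rangle\le3^t\|g_t\|^2 .$$

To see the first bound, fix the row indices and the pair of blocks containing each column index. This gives an orthogonal decomposition preserved by $\mathcal O_+$ and by $E_+^{\otimes t}$. In each summand, the invariant subspace is the tensor product of the invariant subspaces of the pairs. The bounds (2) for these factors multiply to $3^t$.

The second bound follows in the same way with $\mathcal O_-$. The two unpaired blocks cost nothing: $g_t$ vanishes when an index lies in block $1$, and $E_-=1$ on block $2k$.

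Since $E_+E_-=wI$, Cauchy–Schwarz gives $w^{t/2}\langle f,g_t\rangle\le3^t\|f\|\|g_t\|$. As $\langle f,g_t\rangle=\|f\|^2$ and $\|g\|_2\le1$, we obtain
$$\|\mathcal Pg_t\|_2\le(3L^{-1/8})^t\qquad\text{for }1\le t\le\sqrt L.\tag{3}$$

*Small sets.* Suppose that $S_h$ contains a set $S$ of measure exactly $e^{-b}$, and put $\phi=e^b1_S$. Then $\langle\phi,F_h-\mathbb EF_h\rangle>0.1$. By (F2),
$$\|\phi_t\|_2\le b^{t/2}\|\phi\|_{1+1/b}\le e\,b^{t/2},\qquad\|\phi\|_2=e^{b/2}.$$
Use (3) for degrees up to $\sqrt L$, and the damping by $U_\omega$ for higher degrees. This gives
$$\langle\phi,F_h-\mathbb EF_h\rangle\le e\sum_{t\ge1}\big(3\sqrt b\,L^{-1/8}\big)^t+\exp\Big(\frac b2-\frac{\sqrt L}{2k^2}\Big)<0.1,$$
because $3\sqrt b\,L^{-1/8}\le0.01$ and $\sqrt L/k^2\ge10^5b$. This is a contradiction. □

*Proof of Theorem 4.* Let $H$ be the learner's output, restricted to the finite range of $[\cdot]$. Its error given $G$ is $\frac12\big(1-F_H(G)+\mu(H=1)\big)$. By Lemma 7, the quantity $F_H(G)-\mu(H=1)$, which is at most $1$, has mean at least $0.96$. Hence $\mathbb P[G\in S_H]\ge0.86$.

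Let $p_h(G)=\mathbb P[H=h\mid G]$ and $\tau_h=e^{b/2}\,\mathbb Ep_h$. For $t\ge\tau_h$, Markov's inequality shows that $\{p_h>t\}$ has measure at most $e^{-b/2}\le1/2$. The co-area formula and (F2) then give, for a universal constant $C$,
$$\mathbb E(p_h-\tau_h)_+\le\frac C{\sqrt b}\,\mathbb E|\nabla p_h| .$$
By Lemma 8,
$$\mathbb E[p_h1_{S_h}]\le\tau_he^{-b}+\mathbb E(p_h-\tau_h)_+\le e^{-b/2}\,\mathbb Ep_h+\frac C{\sqrt b}\,\mathbb E|\nabla p_h| .$$

Each example is generated from its own copy of $G'$ and independent randomness. Thus $H$ is DP in these copies, which have dimension $mN\le d$. Summing over $h$ and applying Lemma 6 yields
$$0.86\le e^{-b/2}+\frac{4Cnk}{\sqrt b}.$$
Since $b\ge2$, it follows that $n=\Omega(\sqrt b/k)=\Omega(L^{1/8}/k^2)$. □
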